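# Which Cost Functions Can Cluster in High Dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much separation a clustering cost function needs when the dimension $D$ exceeds the sample size $n$. We consider all costs that add over features and over clusters. If singleton clusters are allowed, none of them is consistent for every mixture. If singletons are excluded, exactly one form of cost is consistent, a kernel $K$-means cost with Bessel's correction, and it attains the information-theoretic rate $\sqrt{D/n}$ for the squared separation. For costs that fit a centre to each cluster the best rate is exactly $\sqrt{D/n}+D/n^2$. One mixture defeats all of them at once, even if the loss is chosen after seeing the data. In the signal plus noise model, kernel $K$-means is the only centre-based cost that tolerates $o(D)$ informative features. Every non-quadratic location or Bregman loss needs of order $D/n$ informative features for some noise law, and we find the sharp threshold at which its optimal partition collapses. The threshold is evaluated for $K$-medians and for maximum likelihood in the latent class model.

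**Key Words:** Clustering impossibility, high dimensions, $K$-means, $K$-medians, bias, phase transition

## 1 INTRODUCTION

Many clustering methods choose a loss, fit a centre to each cluster, and rank partitions by their total loss. Squared error gives $K$-means, absolute error gives $K$-medians, and a negative log density gives model-based clustering. The choice is usually discussed in terms of robustness and efficiency. We show that in high dimensions it changes the order of magnitude of the signal required.

Koepke and Clarke [1] considered a $D\times n$ matrix $\mathbf Y=\mathbf x+\boldsymbol\varepsilon$, in which each feature has its own noise law, and compared two partitions through
$$\xi_D=\mathrm P\big(\mathsf{cost}(\mathbf Y,\mathcal P)\le \mathsf{cost}(\mathbf Y,\mathcal Q)\big).$$
For squared error and fixed $n$, they proved that $\xi_D\to1/2$ when the squared signal is $o(\sqrt D)$. For other costs they isolated a bias, the difference in expected cost on pure noise, and evaluated it by simulation for three costs. This leaves open which costs can work near the $\sqrt D$ limit and what the others require.

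We answer these questions for fixed and for growing $n$. For two clusters of comparable size, two-valued features and $D\gg n$, the worst-case answer is as follows.

| Method | Squared distance needed between cluster means |
|---|---|
| Best procedure of any kind | $\sqrt{D/n}$ |
| Squared error with Bessel's correction | $\sqrt{D/n}$ |
| Best centre-based cost (attained by $K$-means) | $\sqrt{D/n}+D/n^2$ |
| Any fixed non-quadratic location or Bregman loss | at least $D/n$ |

The first three lines are Corollary 4.3 and the last is Corollary 5.3. The costs in the second and third lines are also singled out by uniqueness theorems, Theorems 3.1 and 3.2.

The reason for the last line is simple to describe. Fitting a centre to $m$ noise values lowers the loss by an average amount $b_m$. If a small cluster gains $\kappa$ more than a large one, then the cost function behaves as though it charged $\kappa D$ for each large cluster. For squared error $b_m$ is constant. We show that every other location or Bregman loss has $\kappa>0$ for some noise law.

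Several parts of this picture have precedents. The rate $\sqrt{D/n}$ is known for Gaussian mixtures [2], and exact $K$-means attains it under isotropic Gaussian noise [3]. It is known that unequal variances bias $K$-means and that the bias can be corrected [4, 5]. Related failures for fixed $n$ are studied in [6, 7]. The corrected cost below is the within-group term of the U-statistic decomposition in [8], which was used for clustering in [9]. Our upper bound (Theorem 4.2) and the information bound in Corollary 4.3 use standard arguments. What we believe to be new are the statements about whole classes of costs and the collapse threshold.

Impossibility and uniqueness results based on deterministic axioms appear in [10] and [11], the latter for costs assumed to be pairwise. Here the pairwise form is a consequence of statistical consistency. Bregman clustering was introduced in [12], and [13] shows that losses matched to the noise are optimal when the centres can be estimated accurately. When $D\gg n$ the centres act as incidental parameters in the sense of [14]. The recent paper [15] shows that Lloyd's algorithm fails in high dimensions. Our results concern the cost itself, so better optimization does not help. We make no claims about computation, or about costs that do not add over features.

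Section 2 gives the definitions. Section 3 treats fixed $n$, and Section 4 finds the optimal rates. Section 5 locates the collapse for non-quadratic losses, and Section 6 works out two examples. Three routine proofs are in the Appendix.

## 2 FORMAL SETTING

Fix $K\ge2$. Let $\mathscr P_\ell$ be the set of partitions of $\{1,\dots,n\}$ into $K$ blocks, each of size at least $\ell$.

**Definition 2.1.** *A mixture consists of a true partition $\mathcal P=\{P_1,\dots,P_K\}$ and laws $F_{dk}$ on $\mathbb R$. The entries of $\mathbf Y$ are independent, with $Y_{di}\sim F_{dk}$ for $i\in P_k$. Feature $d$ is noise if $F_{d1}=\dots=F_{dK}$. We write $\mathrm{err}(\mathcal Q)$ for the fraction of points misclassified by $\mathcal Q$ under the best matching of its blocks to those of $\mathcal P$.*

In the signal plus noise model of [1], the laws $F_{d1},\dots,F_{dK}$ are translates of each other.

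**Definition 2.2.** *A cost function is additive if*
$$\mathsf{cost}(\mathbf Y,\mathcal Q)=\sum_{d=1}^D\sum_{j=1}^K f\big((Y_{di})_{i\in Q_j}\big),$$
*where for each $m$ the function $f(y_1,\dots,y_m)$ is symmetric, measurable and bounded on bounded sets. It is centre-based if*
$$f(y_1,\dots,y_m)=\inf_{c\in\Theta}\sum_{i=1}^m\rho(y_i,c)$$
*for some set $\Theta$ and some finite loss $\rho\ge0$.*

The set $\Theta$ is arbitrary, and the loss need only be defined on values the data can take. All the $L^{r,s}$ costs of [1] are additive. We drop $\mathbf Y$ from the notation from now on.

### 2.1 Two Pairwise Costs

For a symmetric function $\psi$, consider
$$f(y_1,\dots,y_m)=\frac1m\sum_{i<i'}\psi(y_i,y_{i'}) \tag{1}$$
and, for $m\ge2$,
$$f(y_1,\dots,y_m)=\frac1{m-1}\sum_{i<i'}\psi(y_i,y_{i'}). \tag{2}$$
If $\psi(y,y')=\|\phi(y)-\phi(y')\|^2$ for a map $\phi$ into a Hilbert space, then (1) is the sum of squares of the $\phi(y_i)$ about their mean. We call this *kernel $K$-means*, and we call (2) the *corrected* cost.

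### 2.2 Costs on Noise

Write $g_m(F)=\mathrm E f(\varepsilon_1,\dots,\varepsilon_m)$ for an i.i.d. sample from $F$. A symmetric function of $m$ variables is determined by these expectations as $F$ ranges over finitely supported laws [16].

For a centre-based cost, let $H(F)=\inf_c\int\rho(y,c)\,dF(y)$. Then $f=mH(\hat F_m)$, where $\hat F_m$ is the empirical law of the cluster. On the simplex of laws with a given finite support, $H$ is concave and upper semicontinuous, and hence continuous. On that simplex $g_m/m$ is the $m$-th Bernstein polynomial of $H$, and it converges to $H$.

For two values $y_0\ne y_1$, put
$$h(p)=H\big((1-p)\delta_{y_0}+p\delta_{y_1}\big)-(1-p)H(\delta_{y_0})-pH(\delta_{y_1}). \tag{3}$$
This function is concave and continuous, and it vanishes at $0$ and $1$. Up to terms whose total does not depend on the partition, a cluster with $S$ copies of $y_1$ and $m-S$ copies of $y_0$ costs $m\,h(S/m)$.

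## 3 IMPOSSIBILITY AND UNIQUENESS FOR FIXED SAMPLE SIZE

We begin with the most favourable case, in which every feature is informative. Let $F_{dk}=W_k$ for all $d$, where $W_1,\dots,W_K$ are distinct laws of bounded support. Call a cost *consistent on $\mathscr P_\ell$* if, for all such laws and all $\mathcal P\in\mathscr P_\ell$, the probability that $\mathcal P$ is its unique minimizer over $\mathscr P_\ell$ tends to one as $D\to\infty$.

Define
$$e_\psi(W,W')=\iint\psi\,dW dW'-\frac12\iint\psi\,dW dW-\frac12\iint\psi\,dW'dW'.$$

**Theorem 3.1.**

*A. If $n>K$, no additive cost is consistent on $\mathscr P_1$.*

*B. If $n\ge2K$, an additive cost is consistent on $\mathscr P_2$ if and only if it agrees there, up to a constant, with a corrected cost (2) such that $e_\psi(W,W')>0$ for all distinct $W,W'$ of bounded support.*

The condition in B is strong negative type [17], restricted to these laws. It holds for $\psi(y,y')=|y-y'|$ and for $\psi(y,y')=2-2e^{-(y-y')^2}$.

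*Proof.* The difference in cost between two partitions is a sum of $D$ bounded i.i.d. variables. By the law of large numbers and the central limit theorem, consistency holds exactly when $\mathcal P$ is always the unique minimizer of the expected cost of one feature.

Suppose the cost is consistent on $\mathscr P_\ell$. Laws that are not distinct can be made distinct by mixing in small point masses. Letting these masses tend to zero shows that $\mathcal P$ minimizes the expected cost for every choice of laws. When all the laws are equal, any member of $\mathscr P_\ell$ may be regarded as true. So all members then have the same expected cost.

Fix a block size $m$ that occurs in $\mathscr P_\ell$. Choose $\mathcal P,\mathcal Q\in\mathscr P_\ell$ with $|P_1|=\ell$, $|Q_1|=m$ and $P_1\subset Q_1$. Let $F_t=(1-t)F+tF'$, where $F$ and $F'$ have finite support, and fix $t_0\in(0,1)$. Give the points of $P_1$ the law $F_t$ and all other points the law $F_{t_0}$.

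The expected cost of $\mathcal Q$ minus that of $\mathcal P$ is a polynomial in $t$. It is non-negative on $[0,1]$ and vanishes at $t_0$, so its derivative vanishes there. The expectation of $f$ is symmetric and multilinear in the laws of its arguments. Therefore
$$\frac{\ell}{m}\,\frac{d}{dt}g_m(F_t)=\frac{d}{dt}g_\ell(F_t)\qquad\text{at }t=t_0 .$$
Since $t_0$, $F$ and $F'$ are arbitrary,
$$g_m(F)=\frac m\ell\,g_\ell(F)+c_m \tag{4}$$
for a constant $c_m$. Because all partitions tie on noise, $\sum_jc_{|Q_j|}$ does not depend on $\mathcal Q$.

If $\ell=1$, then (4) and Section 2.2 give $f(y_1,\dots,y_m)=\sum_if(y_i)+c_m$. All partitions then have the same cost on every data set, which contradicts consistency. This proves A.

If $\ell=2$, they give (2) plus $c_m$, with $\psi(y,y')=f(y,y')$. For such a cost, let $W^i$ be the law of point $i$. The expected cost (2) of one feature is
$$\frac12\sum_{i=1}^n\iint\psi\,dW^idW^i+\sum_{j=1}^K\frac1{|Q_j|-1}\sum_{i<i'\in Q_j}e_\psi(W^i,W^{i'}).$$
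The first term does not depend on $\mathcal Q$, and the second vanishes at $\mathcal P$. Every $\mathcal Q\neq\mathcal P$ has a mixed block, so positivity of $e_\psi$ is sufficient. Exchanging one point of $P_1$ with one of $P_2$ makes the second term a positive multiple of $e_\psi(W_1,W_2)$, so it is also necessary. □

### 3.1 The Signal Plus Noise Model

Theorem 3.1 allows the clusters to differ in shape. In the model of [1] they differ only in location, and the obstacle is the bias on noise features. The next result identifies all centre-based costs that are free of it.

**Theorem 3.2.** *Let $K=2$. For a centre-based cost, exactly one of the following holds.*

*A. The cost is kernel $K$-means, up to a term that does not depend on the partition.*

*B. For infinitely many $n$ there are a finitely supported law $F$ and partitions $\mathcal P,\mathcal Q$, with all blocks of size at least $n/4$ and $\mathrm{err}(\mathcal Q)\ge1/10$, such that $\mathcal Q$ has smaller expected cost than $\mathcal P$ on noise with law $F$.*

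*In case B, $\xi_D\to0$ whenever all but $o(D)$ features are noise with law $F$ and the remaining features are uniformly bounded.*

*Proof.* In case A, $g_m(F)$ is affine in $m$, so B fails. The last assertion is the law of large numbers.

Suppose B fails. Two partitions whose smaller blocks have sizes $m$ and $m'$ differ in at least $|m-m'|$ points. So for all large $n$ and all $F$, the sum $g_m+g_{n-m}$ takes the same value at any two sizes in $[n/4,n/2]$ that are at least $n/10$ apart. Every size in this range is that far from one of its two ends, so the sum is constant on the range.

Taking $n=2m+2$ gives $g_m+g_{m+2}=2g_{m+1}$ for all large $m$. On each simplex it follows that $g_m=mA+B$ for large $m$, where $A$ and $B$ are polynomials. Letting $m\to\infty$ gives $H=A$.

Let $k$ be the degree of $H$. Passing to the Bernstein polynomial multiplies the terms of degree $k$ by $m(m-1)\cdots(m-k+1)/m^k$. So $m$ times this factor must be affine in $m$, which forces $k\le2$. Hence
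$$H\Big(\sum_ip_i\delta_{y_i}\Big)=\sum_ip_iH(\delta_{y_i})+\sum_{i<i'}p_ip_{i'}\,\psi(y_i,y_{i'}),$$
where $\psi$ is determined by the two-point laws and $\psi(y,y)=0$. Concavity gives $\sum_{i,i'}a_ia_{i'}\psi(y_i,y_{i'})\le0$ whenever $\sum_ia_i=0$. By Schoenberg's theorem [18], such a $\psi$ is a squared Hilbert distance. Then $f=mH(\hat F_m)$ is (1) plus $\sum_iH(\delta_{y_i})$. □

## 4 OPTIMAL RATES

We now let $n$ grow, and we allow the loss to depend on $n$, on $D$ and on the data.

### 4.1 A Mixture That Defeats Every Loss

**Theorem 4.1.** *Let $n=3m$, $|P_1|=m$ and $|P_2|=2m$. Let $q=1/(100m)$ and $0\le p\le q/2$. Suppose every entry is $y_0$ or $y_1$, and equals $y_1$ with probability $p$ on $P_1$ and $q$ on $P_2$. Let $\mathcal Q=\{Q_1,Q_2\}$, where $Q_1$ is a fixed half of $P_2$. Then, as $D\to\infty$, uniformly in $m$ and $p$,*
$$\mathrm P\big(\mathsf{cost}(\mathcal Q)\le\mathsf{cost}(\mathcal P)\ \text{ for all centre-based costs simultaneously}\big)\to1 .$$

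Here $\mathrm{err}(\mathcal Q)=1/3$, which is the error of putting all points in one cluster. The two partitions have the same block sizes, so knowing the sizes does not help. The mixture itself is easy: once $D\gg n\log n$, counting the entries $y_1$ in each column recovers $\mathcal P$ exactly.

*Proof.* Let $A_d$, $S_d$ and $S'_d$ count the entries $y_1$ of feature $d$ in $P_1$, $Q_1$ and $P_2\setminus Q_1$. Every cluster frequency is a multiple of $1/(2m)$. At such points the concave function $h$ in (3) agrees with an affine function minus $\sum_{j=1}^{2m-1}w_j\,(x-j/(2m))_+$, where $w_j\ge0$. The affine part contributes equally to the two partitions. Thus
$$\mathsf{cost}(\mathcal P)-\mathsf{cost}(\mathcal Q)=\sum_{j=1}^{2m-1}w_j(U_j-V_j),$$
where
$$U_j=\sum_d\big[(S_d-j/2)_++(A_d+S_d'-j)_+\big],\qquad V_j=\sum_d\big[(A_d-j/2)_++(S_d+S_d'-j)_+\big].$$
These variables do not involve the loss. It is enough to show that $\sum_j\mathrm P(V_j>U_j)\to0$.

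Fix $j$. Put $k=\lfloor j/2\rfloor+1$, $\theta=k-j/2\in\{1/2,1\}$ and $a=\binom mkq^k$, so that $a\ge(100k)^{-k}$. Let $N$ be the number of features with $S_d\ge k$. Then $U_j\ge\theta N$, and $N$ is binomial with mean $\nu\ge Da(1-q)^m\ge0.99Da$.

Next we bound $\mathrm EV_j$ by binomial moments. From $(A-j/2)_+\le\theta\binom Ak+\binom A{k+1}$ we get
$$\mathrm E(A_d-j/2)_+\le2^{-k}a\,(\theta+mq/4)\le1.005\,\theta\,2^{-k}a .$$
From $(T-j)_+\le\binom T{j+1}$ and $(j+1)!\ge(2k-1)!\ge k^k$ we get
$$\mathrm E(S_d+S_d'-j)_+\le\frac{50^{-(j+1)}}{(j+1)!}\le50^{-(j+1)}100^k a=2\theta\,25^{-(j+1-k)}a .$$
Since $j+1-k\ge\max(1,k-1)$, the two bounds give
$$\mathrm EV_j\le r\theta\nu,\qquad r=(2/3)^k. \tag{5}$$

We use (5) in two ways. First, $\theta N-V_j$ is a sum of $D$ independent terms of bounded variance, and its mean is at least $\theta\nu/3$. Chebyshev's inequality gives $\mathrm P(V_j>U_j)\le C_j/D$, where $C_j$ depends only on $j$.

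Second, $V_j\ge\theta$ whenever $V_j>0$, so $\mathrm P(V_j>U_j)\le r\nu$. Also
$$\mathrm P(V_j>U_j)\le\mathrm P(N<\nu/2)+\mathrm P(V_j>\theta\nu/2)\le4/\nu+2r .$$
The smaller of these two bounds is at most $4\sqrt r$. Hence
$$\sum_j\mathrm P(V_j>U_j)\le\sum_{j\ge1}\min\big\{C_j/D,\ 4(2/3)^{j/4}\big\}.$$
The right side does not depend on $m$ or $p$, and it tends to zero by dominated convergence. □

### 4.2 Matching Upper Bounds

Let $\phi$ be a measurable map into the unit ball of a separable Hilbert space, and let $\psi(y,y')=\|\phi(y)-\phi(y')\|^2$. Put $Z_i=(\phi(Y_{di}))_{d\le D}$. Let $\mu_k$ and $v_k$ be the mean and the total variance of $Z_i$ for $i\in P_k$, and let $\Delta^2=\min_{k\ne l}\|\mu_k-\mu_l\|^2$.

**Theorem 4.2.** *Suppose $\mathcal P\in\mathscr P_2$ has blocks of size at least $\alpha n$. Set $v=0$ for the corrected cost and $v=\max_{k,l}|v_k-v_l|$ for kernel $K$-means. There is a constant $C=C(K,\alpha)$ such that, with probability at least $1-e^{-n}$, every $\mathcal Q\in\mathscr P_2$ with $\mathsf{cost}(\mathcal Q)\le\mathsf{cost}(\mathcal P)$ satisfies*
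$$\mathrm{err}(\mathcal Q)\le C\,\frac{1+\sqrt{D/n}+v/n}{\Delta^2}.$$

*Proof.* See Appendix A.1. □

In the signal plus noise model, $v=0$ whenever $\psi$ is translation invariant. So the $K$-means cost with such a kernel does work at the rate $\sqrt{D/n}$ there.

Now take entries $\pm1$, $\phi(y)=y$, and two clusters of sizes $n/3$ and $2n/3$. Say that a cost *resolves level $T$* if the following holds for every such mixture with $\Delta^2\ge T$: with probability at least $3/4$, every $\mathcal Q\in\mathscr P_2$ that costs no more than $\mathcal P$ has $\mathrm{err}(\mathcal Q)\le1/10$.

**Corollary 4.3.** *There are constants $c,C,n_0>0$ such that the following hold for $D\ge n\ge n_0$.*

*A. Corrected squared error resolves level $C\sqrt{D/n}$. No cost function of any kind resolves level $c\sqrt{D/n}$.*

*B. $K$-means resolves level $C(\sqrt{D/n}+D/n^2)$. No centre-based cost resolves level $c(\sqrt{D/n}+D/n^2)$, even if its loss depends on the data.*

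Thus centre-based costs can be rate-optimal exactly when $D=O(n^3)$.

*Proof.* Here $v_k=D-\|\mu_k\|^2$, so $|v_1-v_2|\le2\sqrt D\,\Delta$. Both positive statements follow from Theorem 4.2. The negative statement in A is proved in Appendix A.2. The mixture of Theorem 4.1 with $p=0$ has $\Delta^2=4Dq^2$, a constant multiple of $D/n^2$. Together with A, this gives the negative statement in B. □

## 5 NON-QUADRATIC LOSSES

Most losses fail long before the limit in Corollary 4.3. We show this in the sparse setting used in the simulations of [1].

Fix a centre-based cost. Let $D-s$ features be noise with a fixed law $F$. Let the other $s$ features have fixed laws $W_1,\dots,W_K$, under which every $\rho(\cdot,c)$ is integrable. Throughout this section
$$n\to\infty,\qquad D/n\to\infty,\qquad |P_k|/n\to\pi_k>0 .$$

### 5.1 The Collapse Threshold

For a non-negative vector $u$, put $M(u)=\inf_c\sum_ku_k\int\rho(y,c)\,dW_k(y)$. For a non-negative $K\times K$ matrix $w$ with rows $w_j$, put $\Psi(w)=\sum_jM(w_j)$. This function is concave and continuous. A partition determines the matrix $w(\mathcal Q)_{jk}=|Q_j\cap P_k|/n$.

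Let $L_r$ be the minimum of $\Psi$ over matrices with column sums $\pi_k$ and at most $r$ non-zero rows. It is the best loss per entry that $r$ clusters can achieve on an informative feature. Since $M$ is superadditive, $L_K=\Psi(\mathrm{diag}\,\pi)$.

**Condition R1:** There is a function $a$ such that the gains
$$\Gamma_m=\sum_{i=1}^ma(\varepsilon_i)-f(\varepsilon_1,\dots,\varepsilon_m),\qquad\varepsilon_i\overset{iid}{\sim}F,$$
satisfy $\sup_m\mathrm Ee^{t|\Gamma_m|}<\infty$ for some $t>0$, and $b_m=\mathrm E\Gamma_m$ converges to a limit $b$.

**Condition R2:** For each $\eta>0$ there are $C,c>0$ such that, for an informative feature $d$ and every $S\subset\{1,\dots,n\}$,
$$\mathrm P\Big(f\big((Y_{di})_{i\in S}\big)<M\big((|S\cap P_k|)_k\big)-\eta n\Big)\le Ce^{-cn}.$$

Typically $a$ is the loss at the population centre, and R1 is the usual behaviour of a likelihood ratio statistic. Condition R2 holds whenever the $W_k$ have finite support, by Hoeffding's inequality and the continuity of $M$. Define
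$$\kappa=\sup_mb_m-b\ \ge0 .$$

**Theorem 5.1.** *Suppose $sn/D\to\lambda\in[0,\infty)$. Let $\hat{\mathcal Q}\in\mathscr P_1$ have cost within $o(D)$ of the minimum over $\mathscr P_1$.*

*A. Assume R1 and R2, and suppose that*
$$r\mapsto\lambda L_r+\kappa r$$
*has a unique minimizer $r^*$ on $\{1,\dots,K\}$. Then all but $o_P(n)$ points lie in the $r^*$ largest blocks of $\hat{\mathcal Q}$. If $r^*=K$, then $\mathrm{err}(\hat{\mathcal Q})\to0$ in probability.*

*B. Assume only R1. If $\lambda L_1<\kappa$, then all but $o_P(n)$ points lie in one block of $\hat{\mathcal Q}$.*

For $K=2$ and $L_2<L_1$, the optimal partition therefore jumps from a single large cluster to consistent recovery at
$$\lambda^*=\kappa/(L_1-L_2). \tag{6}$$

*Proof.* Apply Bernstein's inequality across the noise features, and take a union bound over the $2^n$ possible blocks. Uniformly in $\mathcal Q$, the noise features contribute
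$$T_0-(D-s)\sum_jb_{|Q_j|}+O_P(\sqrt{nD}), \tag{7}$$
where $T_0$ is the sum of $a$ over all noise entries.

Let $I(\mathcal Q)$ be the contribution of the informative features. Using fixed, nearly optimal centres and the law of large numbers, we get
$$0\le\frac{I(\mathcal Q)}{sn}\le L_1+o_P(1)\quad\text{uniformly in }\mathcal Q, \tag{8}$$
and also $I(\mathcal Q)/(sn)\le\Psi(w)+o_P(1)$ along any non-random sequence with $w(\mathcal Q)\to w$.

Now assume R2 and $s\to\infty$. The probability that, for some $S$, the event in R2 occurs in at least $\eta s$ features is at most $2^n2^s(Ce^{-cn})^{\eta s}$, which tends to zero. Since $f\ge0$, it follows that
$$\frac{I(\mathcal Q)}{sn}\ge\Psi(w(\mathcal Q))-o_P(1)\quad\text{uniformly in }\mathcal Q. \tag{9}$$
If $\lambda>0$, then $s\to\infty$. If $\lambda=0$, then (8) shows that $I(\mathcal Q)/D$ is negligible, and (9) is not needed.

Consider the normalized cost $J(\mathcal Q)=(\mathsf{cost}(\mathcal Q)-T_0)/D+K\sup_mb_m$. Since $\kappa\ge0$ and $r^*$ is the unique minimizer, a matrix attaining $L_{r^*}$ has exactly $r^*$ non-zero rows. Build $r^*$ large blocks from such a matrix. Give the other blocks a fixed size $m$ for which $b_m$ is nearly maximal. By (7) and the upper bound on $I$,
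$$J(\hat{\mathcal Q})\le\lambda L_{r^*}+\kappa r^*+o_P(1). \tag{10}$$

Work on events of probability tending to one on which all the error terms tend to zero. Let $w$ be any limit point of $w(\hat{\mathcal Q})$, and let $r$ be its number of non-zero rows. The corresponding blocks have $b_{|Q_j|}\to b$, and the others have $b_{|Q_j|}\le\sup_mb_m$. By (7) and (9), the lower limit of $J(\hat{\mathcal Q})$ along this sequence is at least
$$\lambda\Psi(w)+\kappa r\ge\lambda L_r+\kappa r .$$
Comparison with (10) gives $r=r^*$.

If $r^*=K$, then $\lambda>0$ and $\Psi(w)=L_K<L_{K-1}$. The matrices with the given column sums form a product of simplices. A concave function minimized at $w$ is constant on the smallest face containing $w$. If some column of $w$ had two positive entries, that face would contain two vertices differing only in that column. One of them would have a zero row, contradicting $L_K<L_{K-1}$. So $w$ is $\mathrm{diag}\,\pi$ with its rows permuted, which proves A.

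For B, the same construction with one large block gives $J(\hat{\mathcal Q})\le\lambda L_1+\kappa+o_P(1)$. Using $I\ge0$ in place of (9) gives $\kappa r\le\lambda L_1+\kappa<2\kappa$, so $r=1$. □

### 5.2 Only Squared Error Escapes

One might hope for a robust loss with $\kappa=0$ for every noise law. That asks only for an inequality, namely that small clusters never gain more than large ones. On two-valued noise the inequality already forces squared error.

**Theorem 5.2.** *Suppose the function $h$ in (3) is not a multiple of $p(1-p)$. Then, for a set of $p$ of positive Lebesgue measure, the law $F=(1-p)\delta_{y_0}+p\delta_{y_1}$ satisfies R1 with $\kappa>0$.*

*Proof.* Let $\nu$ be the non-negative measure $-h''$ on $(0,1)$. At almost every $p$, the function $h$ has a second order Taylor expansion, and $-h''(p)$ is the density of the absolutely continuous part of $\nu$. At such a $p$, choose $a$ from the tangent line, so that
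$$\Gamma_m=m\big[h(p)+h'(p)(\hat p-p)-h(\hat p)\big],$$
where $\hat p$ is the sample frequency. Then $0\le\Gamma_m\le C_p\,m(\hat p-p)^2$. Hoeffding's inequality and the central limit theorem give R1 with $b=-\frac12p(1-p)h''(p)$. Also $b_1=h(p)$. Hence
$$\kappa\ge k(p):=h(p)+\tfrac12p(1-p)h''(p).$$

Since $h$ vanishes at both ends, $h(x)=\int\min(x,t)(1-\max(x,t))\,\nu(dt)$. Therefore $\int_0^1h=\frac12\int t(1-t)\,\nu(dt)$, and
$$\int_0^1k(p)\,dp=\frac12\int t(1-t)\,\nu_{\rm sing}(dt)\ge0,$$
where $\nu_{\rm sing}$ is the singular part of $\nu$.

Suppose $k\le0$ almost everywhere. Then $\nu_{\rm sing}=0$ and $k=0$ almost everywhere, so $h$ is a classical solution of $h''=-2h/(p(1-p))$. The function $u=p(1-p)$ solves the same equation, so $h'u-hu'$ is constant. By concavity, $0\le ph'(p)\le h(p)$ for small $p$. Letting $p\to0$ shows that the constant is zero. Thus $h$ is a multiple of $u$, a contradiction. □

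The operator $\frac12p(1-p)\,d^2/dp^2$ generates the Wright–Fisher diffusion. The proof rests on the classical facts that its principal eigenfunction is $p(1-p)$ and that its quasi-stationary law is uniform [19].

By a *location loss* we mean $\rho(y,c)=\varrho(y-c)$, where $\varrho$ is continuous, vanishes only at zero, and is monotone on each side of zero. This includes all powers $|y-c|^r$ with $r>0$, and the Huber, Tukey, truncated and quantile losses. A *Bregman loss* is $\chi(y)-\chi(c)-\chi'(c)(y-c)$, with $\chi$ differentiable and strictly convex on an interval.

**Corollary 5.3.** *Let $\rho$ be a location or Bregman loss that is not a multiple of $(y-c)^2$. Then some two-valued noise law satisfies R1 with $\kappa>0$. For this noise and any $W_1,\dots,W_K$, the optimal partition puts all but $o_P(n)$ points in one block whenever $\lambda L_1<\kappa$.*

*Proof.* By Theorems 5.1B and 5.2, it suffices to show that the loss is quadratic if $h$ is a multiple of $p(1-p)$ for every pair of values. For a Bregman loss,
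$$h(p)=(1-p)\chi(y_0)+p\chi(y_1)-\chi\big((1-p)y_0+py_1\big).$$
So $\chi$ is quadratic on every interval.

For a location loss, take $y_0=0$ and $y_1=t>0$, and suppose
$$\min_{0\le c\le t}\big[(1-p)\varrho(-c)+p\varrho(t-c)\big]=\beta(t)^2p(1-p),\qquad\beta(t)>0 .$$
For $0<p<1$ the minimizing line is tangent to the parabola. This gives $\sqrt{\varrho(-c)}=\beta(t)p$ and $\sqrt{\varrho(t-c)}=\beta(t)(1-p)$. So the curve $c\mapsto(\sqrt{\varrho(-c)},\sqrt{\varrho(t-c)})$ contains the open segment $\{x+y=\beta(t),\ x,y>0\}$.

Along the curve, the first coordinate is non-decreasing and the second is non-increasing. So no point of the curve exceeds another in both coordinates. For $0<c<t$ both coordinates are positive, and some positive multiple of the point lies on the segment. That multiple must therefore be one, so
$$\sqrt{\varrho(-c)}+\sqrt{\varrho(t-c)}=\beta(t).$$
Letting $c\to0$ and $c\to t$ gives $\beta(t)=\sqrt{\varrho(t)}=\sqrt{\varrho(-t)}$. So $\beta$ is additive and continuous, and hence linear. □

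For general centre-based costs, Theorem 5.2 gives only a necessary condition for avoiding collapse. We do not claim that it is sufficient.

### 5.3 Mixture Likelihoods and Bias Correction

Soft assignment does not avoid the threshold.

**Corollary 5.4.** *Let $\rho(\cdot,c)$ be a family of negative log densities. Fit a $K$-component mixture with independent features by maximum likelihood, and assign each point to its most probable component. Then the conclusions of Theorem 5.1 hold for the resulting partition.*

*Proof.* Equal weights and the centres of an optimal partition give a negative log likelihood of at most $\min\mathsf{cost}+n\log K$. The fitted negative log likelihood is at least the cost of the resulting partition minus $n\log K$. So that partition is within $2n\log K=o(D)$ of optimal. Empty blocks can be filled by splitting off single points, which does not increase a centre-based cost. □

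The bias correction in [1] requires the noise law. In the present setting it can be replaced by a permutation average. Let $\overline{\mathsf{cost}}(\mathcal Q)$ be the average cost of all partitions with the same block sizes as $\mathcal Q$.

**Corollary 5.5.** *Assume R1, R2 and $L_K<L_{K-1}$. If $s/\sqrt{D/n}\to\infty$, then the minimizer of $\mathsf{cost}-\overline{\mathsf{cost}}$ has error tending to zero in probability.*

*Proof.* By (7), the noise contributes $O_P(\sqrt{nD})=o_P(sn)$ uniformly. By (8) and (9), the criterion divided by $sn$ is at least $\Psi(w(\mathcal Q))-L_1-o_P(1)$. Most rearrangements of $\mathcal P$ have matrix close to $\pi\pi^T$, and $\Psi(\pi\pi^T)=L_1$. So by (9) its value at $\mathcal P$ is at most $L_K-L_1+o_P(1)$. The minimizer therefore has $\Psi(w)\to L_K$, and the conclusion follows as in Theorem 5.1A. □

## 6 EXAMPLES

In both examples $K=2$, $\pi_1=\pi_2=1/2$ and $sn/D\to\lambda$.

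### 6.1 $K$-Medians with Gaussian Noise

Let $\rho(y,c)=|y-c|$ and $F=\mathcal N(0,1)$, and let the informative laws be $\mathcal N(\pm\tau,1)$ with $\tau>0$. This is the $L^{1,1}$ cost simulated in [1]. Appendix A.3 verifies R1 and R2 and shows that
$$b=\sqrt{\pi/8},\qquad\sup_mb_m=b_1=\sqrt{2/\pi}.$$
By (6), with $Z$ standard normal,
$$\lambda^*=\frac{\sqrt{2/\pi}-\sqrt{\pi/8}}{\mathrm E|\tau+Z|-\mathrm E|Z|}\ \sim\ \frac{2-\pi/2}{\tau^2}\qquad\text{as }\tau\to0 .$$
So $K$-medians needs $\lambda^*D/n$ informative features. On the same data, $K$-means needs only $s\gg\sqrt{D/n}$ [3].

### 6.2 Latent Class Analysis

Let the entries be binary and let $\rho$ be the Bernoulli negative log likelihood. Then $h$ is the binary entropy function. Let $F$ be Bernoulli$(1/2)$, and let the informative laws be Bernoulli$(1/2\pm\tau)$ with $0<\tau\le1/2$. The proof of Theorem 5.2 gives R1 with $b=1/2$ and $b_1=\log2$. With $x=2\hat p-1$,
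$$\log2-h(\hat p)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\log2 .$$
Since $\mathrm Ex^2=1/m$, we get $b_m\le\log2$ for all $m$. Hence
$$\lambda^*=\frac{\log2-1/2}{\log2-h(1/2+\tau)}.$$
By Corollary 5.4, maximum likelihood in this correctly specified model returns essentially one cluster below $\lambda^*$ and is consistent above it. By Theorem 4.2, $K$-means is consistent as soon as $s\gg\sqrt{D/n}$.

## A APPENDIX: REMAINING PROOFS

### A.1 Proof of Theorem 4.2

Write $Z_i=x_i+\varepsilon_i$ with $x_i=\mathrm EZ_i$. Let $m_j=|Q_j|$, and let $\bar x_j$ be the average of the $x_i$ over $Q_j$. Put $a_j=m_j/(m_j-1)$ for the corrected cost and $a_j=1$ for kernel $K$-means. Expanding the squares gives
$$\mathsf{cost}(\mathcal Q)=\sum_i\|\varepsilon_i\|^2+\sum_ja_j\sum_{i\in Q_j}\Big(\|x_i-\bar x_j\|^2+2\langle x_i-\bar x_j,\varepsilon_i\rangle\Big)-\sum_jN(Q_j).$$
In the two cases, respectively,
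$$N(S)=\frac{\|\sum_{i\in S}\varepsilon_i\|^2-\sum_{i\in S}\|\varepsilon_i\|^2}{|S|-1}\qquad\text{and}\qquad N(S)=\frac{\|\sum_{i\in S}\varepsilon_i\|^2}{|S|}.$$
In the first case $\mathrm EN(S)=0$. In the second it is a weighted average of the $v_k$.

Let $V(\mathcal Q)=\sum_j\sum_{i\in Q_j}\|x_i-\bar x_j\|^2$. Hoeffding's inequality and a union bound over at most $K^n$ partitions bound the linear term by $C\sqrt{nV(\mathcal Q)}$.

For each feature $d$, the variable $\|\sum_{i\in S}\varepsilon_{di}\|/\sqrt{|S|}$ has mean at most one, and it is uniformly sub-Gaussian by the bounded differences inequality. So $N(S)$ is a sum of $D$ independent, uniformly sub-exponential terms. Bernstein's inequality gives $|N(S)-\mathrm EN(S)|\le C(\sqrt{nD}+n)$ for all $S$. For $C$ large, all these bounds hold together with probability at least $1-e^{-n}$.

Since $V(\mathcal P)=0$, the inequality $\mathsf{cost}(\mathcal Q)\le\mathsf{cost}(\mathcal P)$ then implies
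$$V(\mathcal Q)\le C\big(n+\sqrt{nD}+v\big).$$

Let $X=\sum_j(m_j-\max_k|Q_j\cap P_k|)$. Write $V$ as a sum over pairs, and keep the pairs that join the largest class in a block to the rest of that block. This gives $V(\mathcal Q)\ge\Delta^2X/K$. If $X<\alpha n$, every class is the largest class of some block, so $\mathrm{err}(\mathcal Q)\le X/n$. Otherwise $\mathrm{err}(\mathcal Q)\le1\le X/(\alpha n)$. The theorem follows. □

### A.2 The Lower Bound in Corollary 4.3A

Let $n=3m$, and choose $P_1$ uniformly among the sets of size $m$. Give feature $d$ mean zero on $P_2$ and mean $\sigma_d\theta$ on $P_1$. Here the $\sigma_d$ are independent uniform signs and $\Delta^2=D\theta^2=c\sqrt{D/n}$, with $c\le1$. Then $m\theta^2\le1$.

Given $\mathcal P$, the rows are independent. The chi-square divergence of each row from the uniform law is
$$\tfrac12\big[(1+\theta^2)^m+(1-\theta^2)^m\big]-1\le\cosh(m\theta^2)-1\le m^2\theta^4 .$$
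So the mutual information between $\mathcal P$ and $\mathbf Y$ is at most $Dm^2\theta^4\le c^2n$.

The binary entropies of $1/3$ and $1/10$ differ by more than $0.3$. So for large $n$, any given partition is within error $1/10$ of at most a fraction $e^{-n/4}$ of the possible $\mathcal P$. By Fano's inequality, any estimator achieves error at most $1/10$ with probability at most $4(c^2n+\log2)/n$. This is below $3/4$ for small $c$ and large $n$, and it applies to the minimizer of any cost. □

### A.3 Calculations for Section 6.1

Let $\Phi$ be the standard normal distribution function, and let $N(t)$ count the sample values that are at most $t$. For absolute error,
$$f=\int\min\{N(t),\,m-N(t)\}\,dt .$$
The same formula with $\mathrm EN(t)$ in place of $N(t)$ gives $M$. Restrict the integral to a large bounded interval, apply Hoeffding's inequality on a fine grid, and use the monotonicity of $N$. This proves R2.

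Take $a(y)=|y|$. By convexity, $0\le\Gamma_m\le|\mathrm{med}(\varepsilon)|\,\big|\sum_i\mathrm{sign}\,\varepsilon_i\big|$. Both $\sqrt m\,\mathrm{med}(\varepsilon)$ and $m^{-1/2}\sum_i\mathrm{sign}\,\varepsilon_i$ are sub-Gaussian uniformly in $m$, which gives the exponential moment in R1. The convex process $\sum_i(|\varepsilon_i-t/\sqrt m|-|\varepsilon_i|)$ converges in law to $-tZ+\Phi'(0)t^2$, and its minimum converges to the minimum of the limit [20]. Hence $b=1/(4\Phi'(0))=\sqrt{\pi/8}$.

It remains to show that $b_m\le b_1=\sqrt{2/\pi}$. Put $e_m(p)=\mathrm E(m-2\,\mathrm{Bin}(m,p))_+$. The integral formula for $f$ gives
$$b_m=2\int_{1/2}^1\frac{e_m(p)}{\Phi'(\Phi^{-1}(p))}\,dp .$$
For $p\ge1/2$ we have $e_m(p)=m(1-p)-\mathrm E\min(B,m-B)$, where $B\sim\mathrm{Bin}(m,p)$. If $p$ is uniform on $[0,1]$, then $B$ is uniform on $\{0,\dots,m\}$. So by symmetry,
$$2\int_{1/2}^1e_m(p)\,dp=\frac m4-\frac{\lfloor m^2/4\rfloor}{m+1}\le\frac14=2\int_{1/2}^1e_1(p)\,dp .$$
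The function $e_m$ is convex with $e_m(1)=0$, and $e_1(p)=1-p$. Hence $e_m/e_1$ is non-increasing. The weight $1/\Phi'(\Phi^{-1}(p))$ is increasing on $[1/2,1)$. Chebyshev's association inequality for the measure $e_1(p)\,dp$ now gives $b_m\le b_1$. □
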